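# The Limits of Problem-Dependent Offline Reinforcement Learning with Fewer Samples than Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

For offline reinforcement learning in finite-horizon tabular MDPs, Yin and Wang (2021) prove variance-dependent bounds with the remainder $\widetilde O(H^3/(nd_m))$. Here $n$ is the number of episodes and $d_m$ is the smallest visitation probability. We study how far this remainder can be lowered. Let $\Phi_h$ be the largest range of $r_h+V^\star_{h+1}$ over the outcomes of one action, and let $\mathbb V_h$ be its largest variance under an optimal action. Under uniform coverage we obtain the suboptimality

$$
\widetilde O\left(\sum_{h=1}^H\sqrt{\frac{\mathbb V_h}{nd_m}}+\sum_{h=1}^H\frac{1+\Phi_h}{nd_m}\right)\tag{1}
$$

as soon as $nd_m$ is polylogarithmic, and we show that both terms are minimax optimal. Three further lower bounds delimit this improvement. First, value iteration cannot attain it, whether it uses means, quantiles or pessimistic penalties: it can lose $\Omega(H)$ with order $H^{2/3}$ samples per state-action pair even when $\Phi_h\le1$. Second, under single-policy coverage every algorithm needs a remainder quadratic in $H$, even when $\Phi_h\equiv0$. Third, the first term of (1) cannot be replaced by the intrinsic bound of Yin and Wang.

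## 1 Introduction

Problem-dependent bounds are meant to explain why some offline reinforcement learning (RL) problems need much less data than the worst case. Write $N\approx nd_m$ for the number of samples at each step, state and action. From their intrinsic bound, Yin and Wang (2021, Proposition 4.8) derive the guarantee

$$
\widetilde O\Big(\sum_h\sqrt{\mathbb Q^\star_h/N}+H^3/N\Big)\tag{2}
$$

for Adaptive Pessimistic Value Iteration (APVI), where $\mathbb Q^\star_h$ is the per-step environmental norm. On easy problems the second term dominates for a long time. For their fast mixing domains it does so until $N\approx H^4$. For deterministic systems it is the whole bound, and their conclusion suggests that the factor $H^3$ may be far from optimal.

There is an apparent barrier at $N\approx H$. An outcome of probability $1/N$ can be absent from the data at every step, so an episode may meet $H/N$ unseen outcomes. This can hurt even if all outcomes of an action have nearly the same optimal value, because the learner's estimates for those outcomes may differ widely. Can an easy problem still be learned at its own rate when $N\ll H$?

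### 1.1 Our contribution

We answer this question for problems whose ease is measured by the successor range $\Phi_h$.

- **Value iteration cannot cross the barrier.** For every backup rule in a broad class, there is a four-state MDP with $\Phi_h\le1$ on which it loses $\Omega(\min\{H,H^2/N^{3/2}\})$ for $N\lesssim H$ (Theorem 3.1).
- **Another algorithm can.** It attains (1) from polylogarithmic $N$, without knowing $\Phi_h$ or $\mathbb V_h$ (Theorem 4.1). On the MDPs above it loses $\widetilde O(H/\sqrt N)$. Theorem 4.2 gives a matching lower bound.
- **Two natural extensions are impossible.** The guarantee cannot be extended to single-policy coverage, and its leading term cannot be sharpened to the intrinsic bound (Theorem 5.1).

The learned policy uses polylogarithmically many bits of memory within an episode. The algorithm takes quasi-polynomial time. For any fixed $\nu>0$, it can be run in polynomial time at the price of a factor $H^\nu$ in the remainder and the sample requirement.

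### 1.2 Related work

The environmental norm originates with Maillard et al. (2014). Zanette and Brunskill (2019) bound online regret through this norm and through the successor range. Zanette et al. (2019) and Khamaru et al. (2021) give variance-dependent results with a generative model. All of these bounds have lower-order terms or sample requirements that are polynomial in the horizon.

Li et al. (2020, 2022) prove worst-case optimal rates over the full range of accuracies. Their bounds become nontrivial at about $H$ samples per transition row. The horizon-free bound of Ren et al. (2021) pools the steps of a time-homogeneous MDP, and so also uses at least $H$ samples per row.

The closest guarantees with fewer samples than the horizon are the span-based results for discounted and average-reward MDPs (Zurek and Chen, 2024, 2026; Zurek et al., 2025). They depend on the range of the value function over all states. That range can be of order $H$ while $\Phi_h\le1$. We know of no earlier guarantee for $N\ll H$ that needs only a bound on the range over successors. Zurek and Chen (2024, Theorem 14) also give a hard instance for plug-in planning, which is the closest precedent for Theorem 3.1.

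We borrow several tools. Theorem 3.1 exploits maximization bias (van Hasselt, 2010). Our one-step confidence bound is a betting bound (Waudby-Smith and Ramdas, 2024). The analysis uses chaining, the halving argument of Littlestone (1988), and landmarks in the spirit of Thorup and Zwick (2005). Theorems 4.2 and 5.1 use Assouad's method, and Theorem 5.1(a) resembles the compounding-error bound of Rajaraman et al. (2020).

## 2 Preliminaries

**Episodic non-stationary MDPs.** There are $S$ states, $A$ actions and $H$ steps. Taking action $a$ in state $s$ at step $h$ produces a reward $r\in[0,1]$ and a next state $s'$, with a joint law that depends on $(h,s,a)$. We write $V^\star_h$ and $Q^\star_h$ for the optimal values, which vanish at $h=H+1$. We fix a deterministic policy $\pi^\star$ that is greedy for $Q^\star$. Policies may depend on the history of the current episode. The expected return of $\pi$ is $v^\pi$, and its occupancy is $d_h^\pi$.

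We call $x=(h,s)$ a *node* and $z=(h,s,a)$ a *pair*. We consider only nodes that some policy reaches with positive probability.

**System quantities.** Let $X_h(s,a)=r+V^\star_{h+1}(s')$, and define

$$
\mathbb Q^\star_h=\max_{s,a}\operatorname{Var}X_h(s,a),\qquad 
\mathbb V_h=\max_s\operatorname{Var}X_h(s,\pi^\star_h(s)),
$$

$$
\Phi_h=\max_{s,a}\big(\operatorname{ess\,sup}X_h(s,a)-\operatorname{ess\,inf}X_h(s,a)\big).
$$

Thus $\mathbb V_h\le\mathbb Q_h^\star\le\Phi_h^2\le H^2$.

**Offline setting.** The learner receives $n$ independent episodes from an unknown behavior policy $\mu$. The intrinsic bound is

$$
\mathcal I=\sum_{h,s,a}d^{\pi^\star}_h(s,a)\sqrt{\frac{\operatorname{Var}X_h(s,a)}{n\,d^\mu_h(s,a)}},
$$

where the sum runs over the pairs that $\pi^\star$ visits. By *fixed-count data* we mean $N$ independent outcomes for each pair, independent across pairs. The symbols $c$ and $C$ denote positive absolute constants.

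### 2.1 Coverage assumptions

**Assumption 2.1 (Uniform coverage).** The minimum $d_m$ of $d_h^\mu(s,a)$ over all pairs is positive.

**Assumption 2.2 (Single-policy coverage).** If $d_h^{\pi^\star}(s,a)>0$, then $d_h^\mu(s,a)>0$. In this case $\bar d_m$ denotes the smallest positive value of $d_h^\mu(s,a)$.

## 3 A warm-up case study: value iteration with scalar backups

A *scalar backup method* takes fixed-count data, sets $\widehat V_{H+1}=0$, and computes

$$
\widehat Q_h(s,a)=F_h\big((r_i+\widehat V_{h+1}(s_i'))_{i\le N}\big),\qquad \widehat V_h(s)=\max_a\widehat Q_h(s,a).
$$

It returns a greedy policy. The maps $F_h:\mathbb R^N\to\mathbb R$ need only satisfy

$$
F_h(u+t\mathbf 1)=F_h(u)+t,\qquad |F_h(u)-F_h(0)|\le2\|u\|_\infty .
$$

This class contains every monotone translation-equivariant rule, including means, medians of means, quantiles and entropic risks. It also contains Hoeffding penalties and, once $N$ is logarithmically large, the untruncated Bernstein backup of APVI. Truncation at zero does not help APVI here. For $N\le H$ its penalty exceeds one, so all its estimates vanish.

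**Theorem 3.1 (Lower bound for value iteration).** Let $1\le N\le10^{-6}H$. For every scalar backup method there is an MDP with four states, $\lceil\log_2(4H)\rceil$ actions and $\max_h\Phi_h\le1$ such that, with probability at least $1/2$,

$$
v^\star-v^{\widehat\pi}\ge c\min\{H,\ H^2/N^{3/2}\}.
$$

The proof is in Appendix A. The method pays a toll to enter a lane whose final stretch it overestimates. Every action in the lane occasionally returns the agent to the entrance, which has the same true value. At every step, however, some action shows no such return in the data. The method plans to pay the toll once and pays it about $H/N$ times.

The missing evidence lies in the other actions. Two actions that lead to a common later node with similar total reward must have similar true values. A return observed under one of them should therefore count against both.

## 4 The successor-range offline RL bound

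Our algorithm pools evidence across all paths that lead to a common node. Fix an integer $\rho\ge2$. Let $N$ be the largest even integer such that every action at every visited node has at least $N$ samples. Keep the first $N$ outcomes $(r_i,x_i)$ of each pair. Set

$$
\iota=\log\frac{2HSAn}{\delta},\quad \ell=C_0\iota^2,\quad p=\frac{16\ell}N,\quad m=1+\lceil\log_\rho(2H^2)\rceil,\quad \mathbb I=\mathbb Z\cap[-2NH^2,H],
$$

where $C_0$ is a large absolute constant. Rewards are rounded down to multiples of $1/N$, both in the data and during execution. The letter $y$ denotes the rounded reward collected so far.

**Sample paths.** A *sample path* takes arbitrary actions and, at each pair, moves according to any one of its $N$ samples. Let $\operatorname{len}(z,j)$ be the largest total reward of a sample path that starts with the pair $z$ and ends at the node $j$. It is $-\infty$ if there is no such path.

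**Guards.** A *guard* $(j,\alpha,\beta)$ consists of a landmark node $j$, a threshold $\alpha\in\mathbb I$ and a floor $\beta\in\mathbb I$. It is *active* at $(z,y)$ if $y+\operatorname{len}(z,j)\ge\alpha$. Informally, it claims that the certified return stays above $\beta$ while it is active.

A *stack* $\mathbf g$ is a sequence of at most $m$ guards. Let $\beta(\mathbf g)$ be the floor of its last guard, with $\beta(\emptyset)=0$. Let $\mathbf g^-$ be the stack without its last guard. Define

$$
\omega(\mathbf f)=\big(\beta(\mathbf f)-\beta(\mathbf f^-)\big)_+,\qquad 
\operatorname{cost}(\mathbf g,\mathbf g')=p\sum_{\mathbf f}\omega(\mathbf f),
$$

where the sum runs over the nonempty prefixes $\mathbf f$ of $\mathbf g'$ that are not prefixes of $\mathbf g$.

**Algorithm 1 (Guarded Pessimistic Value Iteration).** Set $W(x,y,\mathbf g)=y$ at step $H+1$. For $h=H,\dots,1$, define the following at step $h$.

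1. A transition from $(z,y)$ with outcome $(r,x')$ *breaches* a nonempty stack $\mathbf f$ if the last guard of $\mathbf f$ is active at $(z,y)$ and $W(x',y+r,\mathbf f^-)<\beta(\mathbf f)$.
2. A stack is *admissible* at $(z,y)$ if all its guards are active there and no sample path from $(z,y)$ ever breaches one of its nonempty prefixes.
3. With $(r_i,x_i)$ denoting the samples of the pair $(x,a)$, set

$$
W(x,y,\mathbf g)=\max_{a,\mathbf g',\gamma}\Big\{\gamma+e^{-\ell/N}\prod_{i=1}^N\big(W(x_i,y+r_i,\mathbf g')-\gamma\big)_+^{1/N}-\operatorname{cost}(\mathbf g,\mathbf g')\Big\}.\tag{3}
$$

In (3), $\mathbf g'$ must be admissible at $((x,a),y)$, and $\gamma\in\mathbb I$ must satisfy $\gamma\le\beta(\mathbf g')$. The policy $\widehat\pi$ starts with $(y,\mathbf g)=(0,\emptyset)$. At each step it plays the maximizing action and adopts the maximizing stack.

**Theorem 4.1 (Successor-range bound).** Suppose that Assumption 2.1 holds and $nd_m\ge C\rho^2\iota^5$. With probability at least $1-\delta$, every initial state $s$ satisfies

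$$
V_1^{\widehat\pi}(s)\ \ge\ W((1,s),0,\emptyset)\ \ge\ V_1^\star(s)-C\iota\sum_{h=1}^H\sqrt{\frac{\mathbb V_h}{nd_m}}-C\rho^2\iota^5\sum_{h=1}^H\frac{1+\Phi_h}{nd_m}.
$$

The same holds for fixed-count data, with $N$ in place of both $n$ and $nd_m$.

The proof is in Appendix B. Taking $\rho=2$ gives (1). Admissibility is a reachability computation, so the running time is $(2HSAn)^{O(m)}$. This is polynomial for $\rho=\lceil H^{\nu/2}\rceil$ with $\nu>0$ fixed.

**Theorem 4.2 (Minimax lower bound).** Let $2\le\Phi\le H$ be an integer and let $0\le\mathbb V\le\Phi$. For every $n$ and every algorithm, there is an instance with $S=A=2$, $d_m\ge1/8$, $\Phi_h\le\Phi$ and $\mathbb V_h\le\mathbb V$ such that

$$
\mathbb E[v^\star-v^{\widehat\pi}]\ge c\min\Big\{H,\ H\sqrt{\mathbb V/n}+H\Phi/n\Big\}.
$$

### 4.1 Problem-dependent domains

We take $\rho=2$ and compare with (2).

**Deterministic and partially deterministic systems.** If only $t$ steps are stochastic, then $\sum_h\Phi_h\le tH$. The remainder falls from $H^3/N$ to $\widetilde O((t+1)H/N)$.

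**Fast mixing domains.** If the next state is independent of the current state and action, then $\Phi_h\le2$. The rate $\widetilde O(H/\sqrt N)$ now holds from polylogarithmic $N$ onward, whereas (2) requires $N\gtrsim H^4$.

**Systems with local noise.** Suppose that each $V_h^\star$ is 1-Lipschitz in some metric and that each transition has support of diameter $O(1)$. Then $\Phi_h=O(1)$, and the same conclusion holds. The MDP need not mix or communicate, and $V_h^\star$ may have span of order $H$.

## 5 Limits to further improvement

The intrinsic bound needs coverage of only one optimal policy, and it counts variance only where that policy goes. Neither feature is compatible with the remainder in (1).

**Theorem 5.1.** Let $H\ge8$. For every $n$ and every algorithm, the following hold.

(a) There is an instance satisfying Assumption 2.2, with $S=2$, $A=3$, $\bar d_m\ge1/8$ and $\Phi_h=0$ for all $h$, such that
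$$\mathbb E[v^\star-v^{\widehat\pi}]\ge c\min\{H,\ H^2/n\}.$$

(b) There is an instance satisfying Assumption 2.1, with $S=A=2$, $d_m\ge1/8$, $\max_h\Phi_h\le1$ and an optimal policy with $\mathcal I=0$, such that
$$\mathbb E[v^\star-v^{\widehat\pi}]\ge c\min\{1,H/n\}\cdot H/\sqrt n.$$

By (a), the remainder $H^3/(n\bar d_m)$ of Yin and Wang (2021, Theorem 4.1) can be improved by at most one factor of $H$, even when every variance vanishes. By (b), the bound obtained by substituting $\mathcal I$ for the first term of (1) fails by a factor of order $\sqrt n$ for $n\le H$. Taking $\delta=1/(nH)$ transfers both conclusions to high-probability bounds.

Theorems 4.2 and 5.1 allow randomized, history-dependent output policies. They are proved in Appendix C.

## 6 Sketch of the analysis

Ordinary pessimism pays for an unseen outcome at every step. Algorithm 1 pays once per guard, however long the guard is kept. This is justified by Lemma D.1: if no sample path contains a bad transition, then every policy meets one with probability $\widetilde O(1/N)$ over the whole episode. The lemma allows the bad transitions to depend on data from later steps.

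We then show that a few cheap guards suffice. Along a sample path, the set of landmarks that remain reachable with nearly optimal reward can only shrink. A halving argument therefore keeps a suitable landmark with only polylogarithmically many changes.

We apply this at each scale $\lambda$. With $T_1=\sum_h(1+\Phi_h)$, a nearly optimal path needs $\widetilde O(T_1/\lambda)$ guards of scale $\lambda$, and each costs $\widetilde O(\lambda/N)$. The finest guard lies within $O(1+\Phi_h)$ of the value being certified, which makes the one-step confidence bound accurate.

## 7 Discussion and conclusion

Under uniform coverage, a small successor range removes the need for a number of samples polynomial in the horizon. Scalar value iteration cannot exploit this structure. Under single-policy coverage, no algorithm can avoid a remainder quadratic in $H$.

Several questions remain open. We do not know whether (1) is attainable in polynomial time or by a Markov policy. We also do not know whether $\widetilde O(\sum_h\sqrt{\mathbb Q_h^\star/N})$ is attainable from polylogarithmic $N$ with no remainder at all. Our comparison of sample paths uses ranges, and variance bounds do not suffice for it.

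## References

- K. Khamaru, E. Xia, M. Wainwright, M. Jordan (2021). Instance-optimality in optimal value estimation: adaptivity via variance-reduced Q-learning.
- G. Li, Y. Wei, Y. Chi, Y. Chen (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.
- G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei (2022). Settling the sample complexity of model-based offline reinforcement learning. arXiv:2204.05275.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- S. Madhow, D. Qiao, M. Yin, Y.-X. Wang (2023). Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063.
- O.-A. Maillard, T. Mann, S. Mannor (2014). "How hard is my MDP?" The distribution-norm to the rescue. *NeurIPS*.
- N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran (2020). Toward the fundamental limits of imitation learning. *NeurIPS*.
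- T. Ren, J. Li, B. Dai, S. Du, S. Sanghavi (2021). Nearly horizon-free offline reinforcement learning. arXiv:2103.14077.
- M. Thorup, U. Zwick (2005). Approximate distance oracles. *JACM*.
- H. van Hasselt (2010). Double Q-learning. *NeurIPS*.
- I. Waudby-Smith, A. Ramdas (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- M. Yin, Y.-X. Wang (2021). Towards instance-optimal offline reinforcement learning with pessimism. arXiv:2110.08695.
- A. Zanette, E. Brunskill (2019). Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*.
- A. Zanette, M. Kochenderfer, E. Brunskill (2019). Almost horizon-free structure-aware best policy identification with a generative model. *NeurIPS*.
- M. Zurek, Y. Chen (2024). The plug-in approach for average-reward and discounted MDPs: optimal sample complexity analysis. arXiv:2410.07616.
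- M. Zurek, Y. Chen (2026). Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
- M. Zurek, G. Zamir, Y. Chen (2025). Optimal single-policy sample complexity and transient coverage for average-reward offline RL.

# Appendix

## A Proof of Theorem 3.1

Subtracting $F_h(0)$ from $F_h$ does not change the greedy policy, so assume that $F_h(0)=0$.

**Step 1: equal values with different biases.** Let $q_0=1/2$ and $q_1=1/2+1/(4\sqrt N)$. A reward of type $b\in\{0,1\}$ is $\frac12+\frac14(B-q_b)$ with $B\sim\operatorname{Ber}(q_b)$.

Consider a self-looping state at step $h$ in which one or two actions have rewards of type $b$ and all others pay zero. This gives four designs, each with optimal expected reward $1/2$.

Put $Z=F_h((B_i/4)_{i\le N})$. The estimated reward of a type-$b$ action is $Y=\frac12+Z-q_b/4$, which lies in $[1/8,7/8]$ by the assumptions on $F_h$. The increment of $\widehat V$ is therefore $Y$ or $\max(Y,Y')$, where $Y'$ is an independent copy.

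Let $\Delta$ be the difference between the largest and smallest of the four expected increments. Since $\mathbb E\max(Y,Y')-\mathbb EY=\frac12\mathbb E|Y-Y'|$, we have $\mathbb E_b|Z-\mathbb E_bZ|\le2\Delta$. With $a_0=\mathbb E_0Z-q_0/4$, it follows that

$$
6\Delta\ge\sum_{b=0}^1\mathbb E_b|Z-a_0-q_b/4|\ge\frac{q_1-q_0}{4}(1-\mathrm{TV})\ge\frac1{32\sqrt N}.
$$

Here $\mathrm{TV}$ is the total variation distance between the two laws of $(B_i)_{i\le N}$. It is at most $1/2$ by Pinsker's inequality, because their relative entropy is at most $1/4$. Hence $\Delta\ge1/(192\sqrt N)$.

**Step 2: the MDP.** The states are *hub*, *safe*, *toll* and *lane*. The episode starts at the hub. It begins with $K=\lfloor H/(2N+2)\rfloor$ periods of $N+1$ steps. Put $\tau=\min\{N,H/(800\sqrt N)\}$. During these periods:

- At the first step of a period, one action at the hub leads to *toll* and all others lead to *safe*. At other steps the hub loops.
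- *Safe* is absorbing.
- *Toll* loops until the last step of the period, when it moves to *lane*.
- Every action in *lane* moves to the hub with probability $1/(2N)$ and otherwise loops.
- The reward is $1-\tau/N$ in *toll* and 1 elsewhere.

During the remaining $L\ge H/2$ steps, every state loops. At each of these steps, *lane* uses the design with the largest expected increment and *safe* uses the one with the smallest. The other two states pay $1/2$.

The states *hub*, *safe* and *lane* have equal optimal values at every step. Thus $\Phi_h=0$ during the periods and $\Phi_h\le1/4$ afterwards. Each entry into *toll* loses $\tau$.

**Step 3: the learned policy.** At the start of the last $L$ steps, $\widehat V(\text{lane})-\widehat V(\text{safe})$ has mean at least $L/(192\sqrt N)$ and variance at most $L/2$. By Chebyshev's inequality, it is at least $L/(384\sqrt N)>\tau$, except with probability at most $384^2N/H\le1/4$.

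A given lane action has a sampled return to the hub with probability at most $1/2$. So, except with probability at most $H2^{-A}\le1/4$, every step has a lane action with no sampled return. In that case $\widehat V_h(\text{lane})\ge1+\widehat V_{h+1}(\text{lane})$ throughout the periods.

On both events, the greedy policy enters *toll* whenever it begins a period at the hub. If it begins a period in the lane, it begins the next at the hub with probability at least $1-e^{-1/2}>1/3$. Its loss is therefore at least

$$
\tau\lfloor K/2\rfloor/3\ge c\,\tau H/N\ge c'\min\{H,H^2/N^{3/2}\}.\qquad\blacksquare
$$

## B Proof of Theorem 4.1

### B.1 Reduction and good events

Generate the episodes by reading outcomes from an independent i.i.d. tape for each pair, as in Madhow et al. (2023). By the Chernoff bound, with probability at least $1-\delta/2$ every pair is visited at least $nd_m/2$ times. Then $nd_m/4\le N\le n$. It therefore suffices to treat fixed-count data for each even $N$ in this range, with failure probability $\delta/(2n)$.

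Define

$$
w_h=1+\Phi_h,\qquad T_h=\sum_{t\ge h}w_t,\qquad b=(1+\log_2S)\big(1+\log_2(H^2S^2A)\big),
$$

$$
\kappa=160\rho^2pbm,\qquad e_h=6\sqrt{\mathbb V_h\ell/N}+3\kappa w_h,\qquad E_h=\sum_{t\ge h}e_t .
$$

Then $H\le T_1\le2H^2$ and $\kappa=O(\rho^2\iota^5/N)$. The sample size condition gives $\kappa\le1/4$, and hence $e_h\le w_h$.

For a sample of a pair $z$ at step $h$, write $\xi_i=r_i+V^\star(x_i)-Q^\star(z)$. Including the rounding error, $|\xi_i|\le w_h$. A bar denotes an average over $i\le N$. We use three events.

**(E1)** For all $z,y,\mathbf g,\gamma$,

$$
\gamma+e^{-\ell/N}\prod_i\big(W(x_i,y+r_i,\mathbf g)-\gamma\big)_+^{1/N}\le\mathbb E_{(r,x')\sim z}\max\{W(x',y+r,\mathbf g),\gamma\}.
$$

The function $W$ at step $h+1$ depends only on samples from steps after $h$. Given those samples, the terms $Y_i=(W(x_i,y+r_i,\mathbf g)-\gamma)_+$ are i.i.d. and nonnegative. Markov's inequality for $\prod_iY_i$ shows that each instance of (E1) fails with probability at most $e^{-\ell}$.

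**(E2)** For all $z,y$ and nonempty $\mathbf f$, if no sample path from $(z,y)$ breaches $\mathbf f$, then every policy started at $(z,y)$ in the true MDP breaches $\mathbf f$ with probability at most $p/2$.

Split the samples of every pair into two halves. Then $\operatorname{len}=\max(\operatorname{len}^1,\operatorname{len}^2)$, where $\operatorname{len}^k$ restricts only the first move of the path to half $k$. Say that a breach has type $k$ if $y+\operatorname{len}^k(z,j)\ge\alpha$, where $j$ and $\alpha$ belong to the last guard of $\mathbf f$.

The type-1 breaches at step $h$ are determined by all first-half samples together with the second-half samples after step $h$. Apply Lemma D.1 with the second half as test samples, and argue symmetrically for type 2. The breach probability is then at most $2\ell/(N/2-1)\le p/2$, except with probability $2e^{-\ell}$.

**(E3)** At every pair $(h,s,\pi_h^\star(s))$,

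$$
\bar\xi\ge-\sqrt{2\mathbb V_h\ell/N}-2w_h\ell/N,\qquad \overline{\xi^2}\le4\mathbb V_h+4w_h^2\ell/N .
$$

This follows from Bernstein's inequality for the unrounded variables and their squares, since rounding changes each $\xi_i$ by at most $1/N$. Each instance fails with probability at most $2e^{-\ell}$.

There are $\exp(O(m\iota))=\exp(O(\iota^2))$ instances in total. For large $C_0$, all of them hold with probability at least $1-\delta/(2n)$. We fix such a dataset from now on.

Choosing $\mathbf g'=\emptyset$ and $\gamma=0$ in (3) shows that $W\ge0$. The cost is the weight of a difference of prefix sets, so it satisfies the triangle inequality. Consequently,

$$
W(x,y,\mathbf g)\ge W(x,y,\mathbf g')-\operatorname{cost}(\mathbf g,\mathbf g').\tag{4}
$$

In particular, replacing a stack by one of its prefixes cannot increase $W$.

### B.2 The certificate is valid

Run $\widehat\pi$ in the true MDP. Let $W_h$ be the value of $W$ at step $h$. Let $\mathbf g^h$ be the stack chosen there, with $\mathbf g^0=\emptyset$. Summing (3) and using (E1) gives

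$$
W_1\le V_1^{\widehat\pi}(s)+\mathbb E\sum_h\big(\beta(\mathbf g^h)-W_{h+1}\big)_+-\mathbb E\sum_h\operatorname{cost}(\mathbf g^{h-1},\mathbf g^h).\tag{5}
$$

Since $W_{h+1}\ge0=\beta(\emptyset)$, there is a longest prefix of $\mathbf g^h$ whose floor is at most $W_{h+1}$. Telescoping from that prefix yields

$$
\big(\beta(\mathbf g^h)-W_{h+1}\big)_+\le\sum_{\mathbf f}\omega(\mathbf f)\,\mathbf 1\{W_{h+1}<\beta(\mathbf f)\},
$$

where $\mathbf f$ runs over the nonempty prefixes of $\mathbf g^h$. All guards of $\mathbf g^h$ are active. So by (4), each indicator that equals one marks a breach of $\mathbf f$.

Consider a maximal interval of steps during which $\mathbf f$ is a prefix of the chosen stack. Its first step contributes $p\,\omega(\mathbf f)$ to the cost. At each of its steps the stack is admissible, so (E2) applies at the start and again after each breach. Conditional on the history at the start, the expected number of breaches of $\mathbf f$ in the interval is at most $\sum_{k\ge1}(p/2)^k\le p$.

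The last sum in (5) therefore dominates the preceding one in expectation. Hence $W_1\le V_1^{\widehat\pi}(s)$.

### B.3 Cheap stacks along every sample path

For the analysis only, we now construct stacks $\mathbf g^1,\mathbf g^2,\dots$ along an arbitrary sample path $z_1,z_2,\dots$ from $(1,s)$. Each $\mathbf g^h$ depends on the path only up to $z_h$, and $\mathbf g^0=\emptyset$. Let $y_h$ be the reward collected before step $h$. Put

$$
\Psi_h=y_h+Q^\star(z_h),\qquad D_h=V_1^\star(s)+T_1-\Psi_h-T_h,
$$

$$
k_h=\operatorname{cost}(\mathbf g^{h-1},\mathbf g^h),\qquad K_h=\sum_{t<h}k_t .
$$

Because $|\xi_i|\le w_h$ and $Q^\star\le V^\star$, the quantity $\Psi_h+T_h$ never increases along a sample path. Thus $D_h$ is nonnegative and nondecreasing. Define a nondecreasing clock and a target value by

$$
\sigma_h=D_h+(T_1-T_h)+K_h,\qquad U_h=\Psi_h-E_h-\kappa(D_h+3T_1)+2K_h .
$$

**Scales and epochs.** The scales are $\lambda=1,\rho,\dots,\rho^{\lceil\log_\rho T_1\rceil}$. There are at most $m$ of them, and their sum is at most $2\rho T_1$. A *$\lambda$-epoch* is a maximal run of steps on which $\lfloor\sigma_h/\lambda\rfloor$ is constant.

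Let $h_0$ be the first step of the $\lambda$-epoch containing $h$. The three summands of $\sigma$ increase by less than $\lambda$ in total between $h_0$ and $h$. Since $e_t\le w_t$,

$$
|\Psi_h-\Psi_{h_0}|\le\lambda,\qquad |U_h-U_{h_0}|\le2\lambda.\tag{6}
$$

We use scale $\lambda$ at step $h$ if $w_h\le\lambda$. Only the last step of an epoch can fail this condition.

**Landmarks.** Let $t$ be the largest index in $\{h_0,\dots,H+1\}$ with $T_{h_0}-T_t\le2\lambda$. Whenever scale $\lambda$ is used at step $h$, we have $t>h$. In that case define

$$
R_h=\big\{s':\ y_h+\operatorname{len}(z_h,(t,s'))+V_t^\star(s')\ge\Psi_{h_0}-3\lambda\big\}.
$$

This set is nonempty. Indeed, continue from $z_h$ with optimal actions and arbitrary samples. The state reached at step $t$ makes the left side at least $\Psi_h-2\lambda\ge\Psi_{h_0}-3\lambda$.

Within an epoch the sets $R_h$ decrease, by the definition of $\operatorname{len}$. Each is a nonempty superlevel set of $s'\mapsto\operatorname{len}(z,(t,s'))+V_t^\star(s')$ for some $z$ and $t$. There are at most $H^2S^2A$ such sets. Lemma D.2 therefore maintains a landmark $j=(t,s')$ with $s'\in R_h$, using at most $b$ selections per epoch.

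**Guards.** The guard of scale $\lambda$ is

$$
\big(j,\quad\alpha=\lfloor\Psi_{h_0}-3\lambda-V^\star(j)\rfloor,\quad\beta=\lfloor U_{h_0}\rfloor-16\lambda\big).
$$

It is active at $(z_h,y_h)$. By (6),

$$
U_h-19\lambda\le\beta\le U_h-14\lambda.\tag{7}
$$

The stack $\mathbf g^h$ lists the guards of all scales used at step $h$, from the largest scale to the smallest.

**Lemma B.1.** For all $h\le H+1$, we have $2K_h\le\kappa(D_h+3T_1)$, and hence $U_h\le\Psi_h\le H$. For $h\le H$, the prefix of $\mathbf g^h$ ending at scale $\lambda$ has weight $\omega\le19\rho\lambda$.

*Proof.* The first claim is clear for $h=1$. Assume that it holds through step $h$. The weight bound through step $h$ then follows from (7). For the largest scale we use $\beta\le U_h\le H\le\lambda$.

Charge the cost at each step to the largest scale $\lambda$ whose guard is new or changed. That cost is at most $38\rho p\lambda$. Scale $\lambda$ is charged at most $b$ times per epoch, and it has at most $\sigma_h/\lambda+1$ epochs through step $h$. Thus

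$$
K_{h+1}\le38\rho pb\,(m\sigma_h+2\rho T_1)\le\frac\kappa4(D_h+3T_1+K_h)\le\frac\kappa2(D_{h+1}+3T_1).\qquad\blacksquare
$$

Since $D_h\le2T_1$, we also have $U_h\ge-3T_1$. Moreover, $\kappa\le1/4$ forces $N\ge10^4\rho^2$. Hence all the numbers $\alpha$ and $\beta$ above lie in $\mathbb I$, and so does the number $\gamma$ chosen below.

### B.4 The certificate is large

For a sample path ending at a node $x_h$, define $U_h$ by appending the action of $\pi^\star$. We show by backward induction, simultaneously for all sample paths, that

$$
W(x_h,y_h,\mathbf g^{h-1})\ge U_h.\tag{8}
$$

At $h=H+1$ this follows from Lemma B.1. Now assume (8) at all later steps, and let $z_h$ use the action of $\pi^\star$.

**Step 1: $\mathbf g^h$ is admissible.** Let $\mathbf f$ be the prefix ending with the guard $(j,\alpha,\beta)$ of scale $\lambda$. Extend the sample path arbitrarily to a pair $z_{h'}$, with $h'\ge h$, at which this guard is active. Then $h'<t$.

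Apply the monotonicity of $\Psi+T$ along a longest sample path from $z_{h'}$ to $j$. Together with (6), this gives

$$
\Psi_{h'}\ge y_{h'}+\operatorname{len}(z_{h'},j)+V^\star(j)-2\lambda\ge\Psi_{h_0}-6\lambda\ge\Psi_h-7\lambda.
$$

Take any sample of $z_{h'}$ and append the optimal action. Since $w_{h'}\le2\lambda$, we have $\Psi_{h'+1}\ge\Psi_h-9\lambda$ and $D_{h'+1}\le D_h+11\lambda$. Therefore

$$
U_{h'+1}\ge U_h-12\lambda+2(K_{h'+1}-K_h).
$$

The triangle inequality and Lemma B.1 give

$$
\operatorname{cost}(\mathbf f^-,\mathbf g^{h'})\le38\rho p\lambda+(K_{h'+1}-K_h)\le\lambda+(K_{h'+1}-K_h).
$$

By (4), the induction hypothesis and (7),

$$
W(x_{h'+1},y_{h'+1},\mathbf f^-)\ge U_h-13\lambda\ge\beta.
$$

So no sample path from $(z_h,y_h)$ breaches $\mathbf f$.

**Step 2: the backup is large.** For the $i$th sample of $z_h$, we have $\Psi_{h+1}=\Psi_h+\xi_i$ and $D_{h+1}\le D_h+2w_h$. The induction hypothesis gives

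$$
W(x_i,y_h+r_i,\mathbf g^h)\ge u+\xi_i,\qquad u:=U_h+e_h-2\kappa w_h+2k_h .
$$

Put $\zeta=(N\overline{\xi^2}/\ell)^{1/2}$, $\gamma=\beta(\mathbf g^h)-\lceil\zeta\rceil$ and $\Gamma=u-\gamma$. The smallest scale in $\mathbf g^h$ lies in $[w_h,\rho w_h]$. So (7) implies

$$
\max\{2w_h,\zeta\}\le\Gamma\le20\rho w_h+2k_h+\zeta .
$$

We use $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, and then $e^v\ge1+v$, to obtain

$$
\gamma+e^{-\ell/N}\prod_i(\Gamma+\xi_i)^{1/N}\ge u+\bar\xi-\frac{\overline{\xi^2}}{\Gamma}-\frac{\Gamma\ell}{N}.
$$

Substitute this into (3) and subtract the cost $k_h$. Since $2\ell\le N$, the terms involving $k_h$ have a nonnegative sum. Thus

$$
W(x_h,y_h,\mathbf g^{h-1})\ge U_h+e_h-2\kappa w_h+\bar\xi-2\sqrt{\overline{\xi^2}\,\ell/N}-20\rho w_h\ell/N .
$$

By (E3), the right side is at least

$$
U_h+e_h-6\sqrt{\mathbb V_h\ell/N}-2\kappa w_h-(20\rho+6)w_h\ell/N\ \ge\ U_h .
$$

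This proves (8). At $h=1$ it reads

$$
W((1,s),0,\emptyset)\ge V_1^\star(s)-6\sum_h\sqrt{\mathbb V_h\ell/N}-6\kappa T_1 .
$$

Together with Section B.2, this proves Theorem 4.1. ∎

## C Proofs of Theorems 4.2 and 5.1

We give the learner $n$ independent outcomes from every pair that $\mu$ covers. This only helps, because the learner can then simulate $n$ episodes of the fixed policy $\mu$.

A *test* at step $h$ is a state where an independent uniform bit decides which of the actions 0 and 1 is good. A specified event has probability $q$ under the good action and $q+\epsilon$ under the other. We always take

$$
q+\epsilon\le\tfrac12,\qquad \epsilon\le\tfrac1{32}\big(\sqrt{q/n}+1/n\big).
$$

The squared Hellinger distance between the two Bernoulli laws is at most $\epsilon^2/(q+\epsilon)\le1/(16n)$. The two possible laws of the test's $2n$ samples are therefore within total variation $1/2$.

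Let $\eta_h$ be the smaller of the two posterior probabilities of the bit. The variables $\eta_h$ are independent, and $\mathbb E\eta_h\ge1/4$. Earlier steps of a deployed episode reveal nothing more about this bit. So, given the data and the history, any policy at the test errs with probability at least $\eta_h$. We bound the loss averaged over the bits, which bounds it for some choice of them.

**Proof of Theorem 4.2.** There are two states, $G$ with reward 1 and $B$ with reward 0. The initial state and the behavior policy are uniform. Divide time into periods of $\Phi$ steps. At the last step of a period, action 0 leads to $G$ and action 1 leads to $B$, from either state. At other steps $B$ loops, and $G$ is a test whose event is a move to $B$. Take

$$
q=\frac{\mathbb V}{4\Phi^2},\qquad\epsilon=\min\Big\{\frac1{4\Phi},\ \frac1{32}\Big(\sqrt{\frac qn}+\frac1n\Big)\Big\}.
$$

A period that starts in $G$ stays there with probability at least $1/2$, under any policy. Hence $d_m\ge1/8$. The optimal values of $G$ and $B$ differ by at most $\Phi$. So $\Phi_h\le\Phi$ and $\mathbb V_h\le q\Phi^2\le\mathbb V$.

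Suboptimality is the expected sum of the gaps $V^\star-Q^\star$ along the episode. An error at step $i\le\Phi/2$ of a complete period has gap at least $\epsilon\Phi/4$. Given the data, a complete period that starts in $G$ therefore contributes at least $\sum_{i\le\Phi/2}\eta_i\epsilon\Phi/8$. Choosing to start it in $B$ costs at least $\Phi/2$, which is more. The first period starts in $G$ with probability $1/2$.

There are at least $H/(2\Phi)$ complete periods. The expected loss is thus at least $c\,\epsilon\Phi H$, which is the claimed bound. ∎

**Proof of Theorem 5.1.** Both instances begin in the same way, with no rewards. The initial state is $G$. At step 1, action 0 stays in $G$ and action 1 moves to $B$. For the next $L=\lfloor H/4\rfloor$ steps, $B$ loops and $G$ is a test whose event is a move to $B$. Take $q=0$ and $\epsilon=\min\{1/(2L),1/(32n)\}$.

The behavior policy is uniform on $\{0,1\}$ except where stated below. After step 1 it occupies $G$ with probability at least $1/4$ and $B$ with probability at least $1/2$.

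Given the data, any policy ends this opening in $B$ with probability at least

$$
1-\prod_h(1-\epsilon\eta_h)\ge\frac\epsilon2\sum_h\eta_h .
$$

The right side has expectation at least $\epsilon L/8\ge c\min\{1,H/n\}$.

(a) At step $L+2$ there is no reward and $G$ loops. In $B$, a new uniform bit decides which of the actions 0 and 1 leads to $G$. The other one stays in $B$, as does a third action. The behavior policy takes only the third action there. At every other node the third action duplicates action 0. Afterwards both states are absorbing, with reward 1 in $G$ and 0 in $B$.

The two states have equal optimal values through step $L+2$, and all later transitions are deterministic. So $\Phi_h\equiv0$. An optimal policy that never leaves $G$ is covered, and $\bar d_m\ge1/8$. A learner in $B$ has no information about the last bit. With probability at least $1/2$ it loses $H-L-2\ge H/2$. This proves (a).

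(b) After the opening, both states are absorbing. State $G$ pays $3/4$ deterministically. At each step, $B$ is a test whose event is receiving reward 0 instead of 1, with parameters $q=1/4$ and $\epsilon'=1/(64\sqrt n)$.

The two states again have equal optimal values, so $\Phi_h\le1$. Also $d_m\ge1/8$, and an optimal policy that stays in $G$ has $\mathcal I=0$. Given the data, a learner in $B$ loses at least $\epsilon'\sum_{h>L+1}\eta_h$. These $\eta_h$ are independent of those in the opening. Multiplying the two expectations proves (b). ∎

## D Assisting lemmas

In the first lemma, each pair has $M\ge2$ i.i.d. *test samples*, independent across pairs. Let $\mathcal F_1\supseteq\dots\supseteq\mathcal F_H$ be $\sigma$-fields. Assume that the test samples at step $h$ are independent of $\mathcal F_h$, and that those at later steps are $\mathcal F_h$-measurable.

At each step $h$, an $\mathcal F_h$-measurable set of transitions $(z,y,r,x')$ is declared *bad*. Call $(z,y)$ *clean* if no path of test samples from it, under any actions, contains a bad transition. Let $v(z,y)$ be the minimum, over policies started at $(z,y)$, of the true probability of making no bad transition.

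**Lemma D.1 (Sample paths control all policies).** For each fixed $(z,y)$,

$$
\mathbb P\Big((z,y)\text{ is clean and }v(z,y)<1-\frac{\ell}{M-1}\Big)\le e^{-\ell}.
$$

*Proof.* For a nonempty finite set $\mathcal Z$ of points $(z,y)$ at one step, let

$$
Y(\mathcal Z)=\mathbf 1\{\text{all of }\mathcal Z\text{ is clean}\}\cdot\max_{\mathcal Z}v^{-(M-1)},
$$

with $0\cdot\infty=0$. We show by backward induction that $\mathbb EY(\mathcal Z)\le1$ for every deterministic $\mathcal Z$. Markov's inequality for a singleton, together with $e^{-t}\ge1-t$, then gives the lemma. At step $H+1$ every point is clean and $v=1$.

Fix $\mathcal Z$ at step $h$ and condition on $\mathcal F_h$. This determines $v$ at steps $h$ and $h+1$, as well as cleanliness at step $h+1$.

For each pair $z$ that occurs in $\mathcal Z$, let $C_z$ be the set of outcomes $(r,x')$ with the following property. For every $y$ with $(z,y)\in\mathcal Z$, the transition is not bad and $((x',a'),y+r)$ is clean for all $a'$. Let $o_z$ be the true probability of $C_z$. Then $\mathcal Z$ is clean with conditional probability $\prod_zo_z^M$. If some $o_z$ is zero, then $Y(\mathcal Z)=0$ almost surely, so assume otherwise.

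Let $(z_*,y_*)$ minimize $v$ on $\mathcal Z$. For an outcome $(r,x')$ of $z_*$, put $v'=\min_{a'}v((x',a'),y_*+r)$. Dynamic programming gives $v(z_*,y_*)\ge o_{z_*}\mathbb E[v'\mid C_{z_*}]$. By Jensen's inequality,

$$
\mathbb E[Y(\mathcal Z)\mid\mathcal F_h]\le\Big(\prod_zo_z\Big)\Big(\frac{o_{z_*}}{v(z_*,y_*)}\Big)^{M-1}\le\Big(\prod_zo_z\Big)\,\mathbb E\big[(v')^{-(M-1)}\mid C_{z_*}\big].\tag{9}
$$

Let $\mathcal Z'$ be the set reached from $\mathcal Z$ by the first test sample of each pair, followed by any action. The right side of (9) is the conditional expectation of $(v')^{-(M-1)}$, evaluated at the first sample of $z_*$, times the indicator that every first sample lies in its set $C_z$. On that event $\mathcal Z'$ is clean. Hence the right side of (9) is at most $\mathbb E[Y(\mathcal Z')\mid\mathcal F_h]$.

The set $\mathcal Z'$ is independent of $\mathcal F_h$, while $Y(\cdot)$ at step $h+1$ is $\mathcal F_h$-measurable. The induction hypothesis therefore gives $\mathbb EY(\mathcal Z')\le1$. ∎

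**Lemma D.2 (Tracking a shrinking set).** Let $\mathcal R$ be a family of nonempty subsets of a set of size $S$. There is an online rule that, along any sequence $R_1\supseteq R_2\supseteq\cdots$ in $\mathcal R$, always holds an element of the current set and makes at most $(1+\log_2S)(1+\log_2|\mathcal R|)$ selections.

*Proof.* For $R\in\mathcal R$, let

$$
\mathcal A(R)=\{R'\in\mathcal R:\ R'\subseteq R,\ \lfloor\log_2|R'|\rfloor=\lfloor\log_2|R|\rfloor\}.
$$

Every member of $\mathcal A(R)$ contains more than half of $R$. So some element of $R$ lies in more than half of these members. Select such an element and keep it until it leaves the current set.

At the next selection, either $\lfloor\log_2|R|\rfloor$ has decreased or $|\mathcal A(R)|$ has more than halved. The first quantity takes at most $1+\log_2S$ values. For each value there are at most $1+\log_2|\mathcal R|$ selections, because $\mathcal A(R)$ always contains $R$. ∎
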